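# Identification and nonparametric estimation of the ruin probability in a Markov risk model under low-frequency observation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a Markov surplus process without upward jumps that can reach every higher level. Its premium rate, volatility and claim intensities may depend on the surplus in an unknown way. We prove that the transition law over one fixed sampling interval determines the process, and hence all its ruin probabilities, within each of two classes. In the first, the tilted upward passage times become uniformly distributed modulo the sampling interval. This class contains all jump diffusions with downward jumps, bounded characteristics and volatility bounded away from zero. In the second, the surplus grows at a constant force of interest. Identification can fail outside these classes, and it can fail when upward jumps are allowed. Under uniform bounds on exponential moments and conditions on the sampling design, a minimum distance estimator of the probability of ruin before a target level converges at a logarithmic rate. It also estimates the ultimate ruin probability consistently when ruin is not certain.

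*Keywords:* Markov risk model, Ruin probability, Low-frequency observation, Aliasing, First passage time.

## 1. Introduction

Ruin is defined in continuous time, whereas an insurer's books record the surplus at fixed dates. Much of the statistical literature bridges this gap by observing claims directly or by letting the sampling interval tend to zero. See, for example, Shimizu (2012), Zhang and Yang (2013) and Irie and Shimizu (2024). Zhang and Yang (2014) kept the interval $\Delta$ fixed. For a spectrally negative Lévy surplus with unknown triplet, they recovered the ruin probability from the logarithm of the characteristic function of one increment. Their rate is logarithmic when a Brownian component is present. The triplet itself is estimated in Neumann and Reiß (2009).

A Lévy model behaves in the same way at all surplus levels. This rules out interest, investment, and premiums or reinsurance that respond to the surplus (Paulsen, 1993; Asmussen and Albrecher, 2010). With these features, the generator takes the form

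$$\mathcal Af(x)=c(x)f'(x)+\frac{\sigma^2(x)}2f''(x)+\int_0^\infty\big(f(x-z)-f(x)\big)\nu(x,dz).\tag{1.1}$$

A difficulty now arises before any estimation. The data reveal only the transition kernel $P_\Delta$, and different Markov processes can share this kernel (Speakman, 1967; Phillips, 1973). Such *aliasing* is impossible among reversible processes (Hansen and Scheinkman, 1995), a fact that underlies the low-frequency theory of scalar diffusions in Gobet et al. (2004). A process that jumps in one direction only is not reversible. For jump diffusions, Ueltzhöfer (2013) lets $\Delta\to0$, and the consistency theorem of Koskela et al. (2019) does not separate models with the same $P_\Delta$. We show that the absence of upward jumps can take the place of reversibility.

Let $X$ be a Hunt process on $\mathbb R$ with infinite lifetime and Borel transition function $P_t$. Thus $X$ is strong Markov, càdlàg and quasi-left-continuous, as is every conservative Feller process. Put

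$$T_y=\inf\{t\ge0:X_t\ge y\},\qquad \tau=\inf\{t\ge0:X_t<0\}.$$

We call $X$ a *risk process* if it has no upward jumps and $\mathbb P_x(T_y<\infty)>0$ for all $x<y$. As in the Lévy model, it continues after ruin. Define

$$\psi(u)=\mathbb P_u(\tau<\infty),\qquad \psi(u;y)=\mathbb P_u(\tau<T_y),\quad 0\le u\le y.$$

Our main result, Theorem 1, states that two risk processes with the same $P_\Delta$ have the same law, provided that both satisfy an aperiodicity condition (Condition A) or both grow at a constant force of interest (Condition B). It holds for every $\Delta>0$, and no coefficient is assumed known or smooth. Under the moment bounds (2.8), Theorem 2 makes the result quantitative. Under the additional design condition S, Theorem 3 gives an estimator whose risk is bounded by a negative power of $\log n$.

The proofs pass through the laws of the upward passage times, and they use several known ideas. Recovering these laws from $P_\Delta$ is a Liouville-type argument in the tradition of Choquet and Deny (1960); Choi and Patie (2019) develop the potential theory of skip-free chains. How much passage laws say about a process is studied for particular families by Vidmar (2021). We need an answer for all risk processes and include a proof. Our operators $V_q$ correspond to the generalized scale functions of Noba (2020). The smoothing kernel in Theorem 2 is borrowed from the flatness method for the heat equation (Martin et al., 2014).

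Section 2 introduces the basic transforms and the estimator. Section 3 proves identification, and Section 4 derives convergence rates. Section 5 gives two counterexamples.

## 2. The estimator

We write $\|\cdot\|$ for the supremum norm and the associated operator norm, and set $e^{-q\infty}=0$ for $\operatorname{Re}q>0$. A tilde marks the quantities of a second process $\widetilde X$. Positive constants $C,c$ may change from line to line.

### 2.1. Laplace transforms of the passage times

**Lemma 1.** *Let $X$ be a risk process. For each $q>0$ there is a continuous, strictly increasing function $h_q>0$ with $h_q(0)=1$ such that*

$$e^{-\Phi_{xy}(q)}:=\mathbb E_xe^{-qT_y}=\frac{h_q(x)}{h_q(y)},\qquad x\le y.\tag{2.1}$$

*Moreover, for some $a\ge0$ and some measure $\Pi$, both depending on $x$ and $y$,*

$$\Phi_{xy}(q)=aq+\int_{(0,\infty]}(1-e^{-qt})\,\Pi(dt).\tag{2.2}$$

**Proof.** Levels are passed upwards without overshoot. The strong Markov property therefore gives $\Phi_{xy}=\Phi_{xz}+\Phi_{zy}$ for $x\le z\le y$, which yields (2.1). Strict monotonicity holds because $T_y>0$ when $X_0<y$.

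If $z\uparrow y$, quasi-left-continuity gives $T_z\uparrow T_y$. If $z\downarrow y$, then $T_z$ decreases to $T=\inf\{t:X_t>y\}$. On $\{T<\infty\}$, which has positive $\mathbb P_y$-probability, we have $X_T=y$ and the path exceeds $y$ immediately after $T$. The strong Markov property forces $\mathbb P_y(T=0)=1$. Hence $h_q$ is continuous.

It follows that $\Phi_{xy}(q)$ is the limit of $\sum_j\mathbb E_{z_j}(1-e^{-qT_{z_{j+1}}})$ over partitions of $[x,y]$ with vanishing mesh. Pointwise limits of Bernstein functions are Bernstein functions (Schilling et al., 2012, Chapter 3), and (2.2) follows. □

For $x<y$, note that $\Phi_{xy}(q)\to\infty$ and $\Phi_{xy}(q)/q\to a$ as $q\to\infty$.

Fix $y$. For $z\le y$, $\operatorname{Re}q>0$ and bounded measurable $f$, let

$$H_q(z)=\mathbb E_ze^{-qT_y},\qquad U_qf(z)=\mathbb E_z\int_0^{T_y}e^{-qt}f(X_t)\,dt.$$

The Markov property gives

$$H_p-H_q=(q-p)U_pH_q,\qquad U_p-U_q=(q-p)U_pU_q.\tag{2.3}$$

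If $\zeta\le T_y$ is a stopping time with finite mean, integrating $pe^{-p(T_y-t)}$ over $[0,\zeta]$ gives

$$\mathbb E_zH_p(X_\zeta)-H_p(z)=p\,\mathbb E_z\int_0^\zeta H_p(X_t)\,dt.\tag{2.4}$$

Now fix $b<y$, and let $\mathcal B$ be the space of bounded measurable functions on $(-\infty,y]$ that vanish on $(-\infty,b]$. For $q>0$ and $f\in\mathcal B$, set

$$V_qf=\frac{U_qf(b)}{H_q(b)}H_q-U_qf.$$

By the strong Markov property, every finite stopping time $\zeta\le T_y$ satisfies

$$V_qf(z)=\mathbb E_z\big[e^{-q\zeta}V_qf(X_\zeta)\big]-\mathbb E_z\int_0^\zeta e^{-qt}f(X_t)\,dt.\tag{2.5}$$

**Lemma 2.** *The operators $V_q$ map $\mathcal B$ into itself and extend to the entire function $V_q=\sum_{j\ge0}(q-1)^jV_1^{j+1}$. We have*

$$\sum_{j\ge0}|q-1|^j\|V_1^{j+1}\|\le2e^{\Phi_{by}(3+2|q|)},\qquad q\in\mathbb C,\tag{2.6}$$

$$U_qf=(V_qf)(y)\,H_q-V_qf,\qquad \operatorname{Re}q>0.\tag{2.7}$$

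**Proof.** Let $q>0$. The strong Markov property at $T_b$ shows that $V_qf=0$ on $(-\infty,b]$. For $b<z\le y$, the same property at $T_z$ gives

$$V_qf(z)=e^{\Phi_{bz}(q)}\,\mathbb E_b\int_0^{T_z}e^{-qt}f(X_t)\,dt.$$

Thus $V_q$ is a positive operator with $\|V_q\|\le q^{-1}e^{\Phi_{by}(q)}$.

Write $v=V_qf=\kappa H_q-U_qf$. By (2.3), $v=\kappa H_1-U_1(f+(q-1)v)$. Since $v(b)=0$, this says that $v=V_1(f+(q-1)v)$. Hence $V_q=V_1+(q-1)V_1V_q$.

Iterating with $q=1+r$, $r>0$, and using positivity, we obtain

$$r^j\|V_1^{j+1}\|\le\|V_{1+r}\|\le e^{\Phi_{by}(1+r)}.$$

So $V_1$ has spectral radius zero, and $V_q$ is given by the Neumann series. The choice $r=2+2|q|$ proves (2.6). Finally, $\kappa=v(y)$, so (2.7) holds for $q>0$. It extends by analytic continuation. □

### 2.2. Constructing an estimator

Fix $1<\beta\le2$, $0<\gamma_0\le\gamma_1$ and $\theta_0>0$, and put $\alpha=1/\beta$. Let $\mathcal M$ be the class of risk processes such that

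$$e^{\gamma_0\theta^\beta t}\le\mathbb E_xe^{\theta(X_t-x)}\le e^{\gamma_1\theta^\beta t},\qquad x\in\mathbb R,\ t\ge0,\ \theta\ge\theta_0.\tag{2.8}$$

This is a level-dependent counterpart of the exponential decay class of Zhang and Yang (2014).

The data are pairs $(Y_k,Z_k)$, $k=1,\dots,n$, of surplus levels at the beginning and the end of a period. Each pair has law $\pi(dx)P_\Delta(x,dz)$, where $\pi$ may be unknown.

**Condition S.** For a given constant $B$, the law $\pi$ has a density bounded below by $B^{-1}e^{-B|x|}$, and the empirical frequency of each rectangle has variance at most $B/n$.

The variance bound holds, for a suitable $B$, when the pairs are independent. It also holds for consecutive observations of one stationary path with summable strong mixing coefficients.

Let $\mathcal F_L$ consist of the $1$-Lipschitz functions that are bounded by $1$ and vanish outside $(-L,L)$. Put

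$$\kappa_0=\tfrac1{20}\min\{1-\alpha,(B+1)^{-1}\},\qquad L_n=\kappa_0\log n,\qquad M=\lceil n^{1/10}\rceil.$$

Divide $[-L_n,L_n]$ into $M$ equal intervals $J_i$ with midpoints $x_i$. Let $N_i$ count the pairs in $J_i\times\mathbb R$, and let $N_{ij}$ count those in $J_i\times J_j$. With $0/0=0$, define

$$D_n(\widetilde X)=\max_i\sup_{f\in\mathcal F_{L_n}}\Big|\sum_j\frac{N_{ij}}{N_i}f(x_j)-\widetilde P_\Delta f(x_i)\Big|.$$

For each of the finitely many possible tables of counts, choose $\widehat X\in\mathcal M$ with $D_n(\widehat X)\le\inf_{\mathcal M}D_n+1/n$. Our estimator $\widehat\psi(u;y)$ is the probability that $\widehat X$, started at $u$, is ruined before it reaches $y$.

## 3. Conditions and identification

For $q>0$ and $x<y$, define the tilted passage law

$$\rho^q_{xy}(dt)=e^{-qt+\Phi_{xy}(q)}\,\mathbb P_x(T_y\in dt).$$

It is a probability measure, and $\rho^q_{xy}=\rho^q_{xz}*\rho^q_{zy}$ for $x<z<y$. Let $\bar\rho^q_{xy}$ be its image on the circle $\mathbb R/\Delta\mathbb Z$, and let $\Lambda$ be the uniform law on this circle.

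**Condition A.** For every $q>0$ and $x\in\mathbb R$, $\bar\rho^q_{xy}\to\Lambda$ in total variation as $y\to\infty$.

**Condition B.** There is $\delta>0$ such that, for every $x$, the limit $\xi=\lim_{t\to\infty}e^{-\delta t}X_t$ exists and is finite $\mathbb P_x$-a.s., and $\mathbb P_x(\xi>0)>0$.

In the following examples, $X$ is a risk process that solves the martingale problem for (1.1).

**Example 1 (Level-dependent compound Poisson model).** Let $\sigma=0$ and $0<c_0\le c(x)\le c_1$. Suppose that the total claim intensity is bounded, and that $\nu(x,dz)$ dominates a fixed positive multiple of Lebesgue measure on a fixed interval. Then Condition A holds.

To see this, consider passages from $j$ to $j+1$ with exactly one claim, of size $z$ in that interval, occurring at level $w$. They last $\int_j^{j+1}dx/c(x)+\int_{w-z}^wdx/c(x)$. This time is bounded and increases in $z$ at rate at least $1/c_1$. Hence $\bar\rho^q_{j,j+1}\ge\epsilon\,\mu_j$, where $\epsilon>0$ is fixed and the probability measures $\mu_j$ have uniformly bounded densities. Their Fourier coefficients satisfy $\sup_{j,\,m\ne0}|\widehat\mu_j(m)|<1$ and $\sup_j\sum_m|\widehat\mu_j(m)|^2<\infty$. A convolution of $k$ of them is therefore within $Ce^{-ck}$ of $\Lambda$. When $\bar\rho^q_{xy}$ is expanded, the number of such factors is binomial and tends to infinity with $y$.

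**Example 2 (Jump diffusions).** Suppose that $|c(x)|$, $\sigma(x)$, $1/\sigma(x)$ and $\int(1\wedge z)\nu(x,dz)$ are bounded. For large $\theta$, the function $e^{-\theta x}\mathcal Ae^{\theta x}$ lies between two positive multiples of $\theta^2$. Gronwall's lemma gives (2.8) with $\beta=2$. Condition A then follows from Lemma 5 below.

**Example 3 (Risky investment).** Let the surplus satisfy

$$dR_t=(c+rR_t)\,dt+(\sigma_1^2+\sigma_2^2R_t^2)^{1/2}dW_t-dS_t,$$

where $\sigma_1,\sigma_2>0$, $W$ is a Brownian motion and $S$ is an independent subordinator. Then $X=\operatorname{arsinh}R$ is covered by Example 2 and has the same ruin time.

**Example 4 (Constant force of interest).** Suppose that $c(x)-\delta x$, $\sigma(x)$ and $\int z\,\nu(x,dz)$ are bounded, where $\delta>0$. Then $e^{-\delta t}X_t-x$ is the sum of an $L^2$-bounded martingale and a process of integrable variation, with bounds uniform in $x$. So $\xi$ exists and $\mathbb E_x|\xi-x|\le C$. Thus $\mathbb P_x(\xi>0)>0$ for large $x$, and hence for all $x$. Condition B holds.

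The proof of identification needs two lemmas.

**Lemma 3.** *Under Condition A, $P_th_q=e^{qt}h_q$ for all $q,t>0$.*

**Proof.** For $x<y$, (2.1) and the Markov property give

$$h_q(x)=h_q(x)\rho^q_{xy}([0,t])+e^{-qt}\,\mathbb E_x[h_q(X_t);T_y>t].$$

Choose $x=y_0<y_1<\cdots\to\infty$ so that each $\bar\rho^q_{y_jy_{j+1}}$ is within $1/4$ of $\Lambda$ on every set. Each $\rho^q_{y_jy_{j+1}}$ then gives mass at least $1/4$ to $[\Delta/2,\infty)$. Their convolutions therefore satisfy $\rho^q_{xy_k}([0,t])\to0$. Since $T_{y_k}\uparrow\infty$, monotone convergence completes the proof. □

**Lemma 4.** *For every risk process and every $f\in\mathcal B$, we have $\log^+\|V_{-\lambda}f\|=o(\lambda)$ as $\lambda\to\infty$.*

**Proof.** Write $\Phi=\Phi_{by}$ and $v=V_{-\lambda}f$, with $\lambda$ large. Put $J=\lceil60\Phi(\lambda)\rceil$ and $\epsilon=\Phi(\lambda)/J\in[1/120,1/60]$. Define $z_{-1}<z_0=b<\dots<z_J=y$ by $h_\lambda(z_j)=e^{j\epsilon}h_\lambda(b)$. The point $z_{-1}$ exists because $\Phi_{b-1,b}(\lambda)\to\infty$.

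For $0\le j<J$, start $X$ at $z_j$. Let $E_j$ be the event that it enters $(-\infty,z_{j-1}]$ before $T_{z_{j+1}}$, and let $p_j$ be its probability. The variable $W_j=e^{-\lambda T_{z_{j+1}}}\le1$ satisfies

$$\mathbb EW_j=e^{-\epsilon},\qquad \mathbb E[W_j;E_j]\le p_je^{-2\epsilon}.$$

It follows that $p_j\le(1+e^{-\epsilon})^{-1}\le2/3$ and $\operatorname{Var}W_j\ge p_j(e^{-\epsilon}-e^{-2\epsilon})^2$. Hence

$$\prod_j\big(1+p_j(1-e^{-\epsilon})^2\big)\le\prod_j\frac{\mathbb EW_j^2}{(\mathbb EW_j)^2}=e^{2\Phi(\lambda)-\Phi(2\lambda)}=e^{o(\lambda)}.$$

Thus $\sum p_j=o(\lambda)$. Since $J=O(\lambda)$, the Cauchy–Schwarz inequality gives

$$\sum_j\sqrt{p_j}=o(\lambda).\tag{3.1}$$

Now take $w\in(z_j,z_{j+1}]$, and let $\zeta$ be the exit time from $(z_{j-1},w)$. From every point of this interval, $\mathbb Ee^{-\lambda\zeta}\ge e^{-2\epsilon}$, so $\mathbb P(\lambda\zeta>1)\le4\epsilon\le1/15$. By the Markov property, $\mathbb P(\lambda\zeta>k)\le15^{-k}$, and therefore $\mathbb Ee^{2\lambda\zeta}\le16$. Both sides of (2.5) are thus analytic for $\operatorname{Re}q>-2\lambda$. At $q=-\lambda$ we get

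$$v(z_j)=v(w)\,\mathbb E_{z_j}[e^{\lambda\zeta};X_\zeta=w]+\mathbb E_{z_j}[e^{\lambda\zeta}v(X_\zeta);X_\zeta\le z_{j-1}]-\mathbb E_{z_j}\int_0^\zeta e^{\lambda t}f(X_t)\,dt.$$

The coefficient of $v(w)$ is at least $1-p_j$. With $v_j=\sup_{z\le z_j}|v(z)|$, the Cauchy–Schwarz inequality yields

$$v_{j+1}\le\frac{(1+4\sqrt{p_j})v_j+4\|f\|}{1-p_j}\le e^{7\sqrt{p_j}}\,(v_j+4\|f\|).$$

Since $v_0=0$, we obtain $\|v\|\le4J\|f\|\exp(7\sum_j\sqrt{p_j})$. The result follows from (3.1). □

The first proposition recovers the passage laws from the sampled chain. The second recovers the process from the passage laws.

**Proposition 1.** *Suppose that two risk processes both satisfy Condition A or both satisfy Condition B. If $P_\Delta=\widetilde P_\Delta$, then $h_q=\widetilde h_q$ for all $q>0$.*

**Proof.** First assume Condition A. Fix $q$, and write $h=h_q$ and $g=\widetilde h_q$. Lemma 3, applied to $\widetilde X$, gives $P_\Delta g=e^{q\Delta}g$. Hence

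$$v(t,x)=e^{-q(k\Delta-t)}P_{k\Delta-t}\,g(x)\in(0,\infty],\qquad k\Delta\ge t,$$

does not depend on the integer $k$ and is $\Delta$-periodic in $t$.

Apply the strong Markov property at $T_y$, where $y>x$. Since $g$ is increasing, paths with $T_y>k\Delta-t$ contribute at most $e^{-q(k\Delta-t)}g(y)$. Letting $k\to\infty$ gives $v(t,x)=\mathbb E_x[e^{-qT_y}v(t+T_y,y)]$. In terms of the functions $f_x(t)=v(t,x)/h(x)$ on the circle, this reads

$$f_x(t)=\int f_y(t+s)\,\bar\rho^q_{xy}(ds).\tag{3.2}$$

Consequently $m=\int f_x\,d\Lambda\in(0,\infty]$ does not depend on $x$.

Given $\epsilon\in(0,1/2)$, Condition A provides $y>z>x$ such that $\bar\rho^q_{xz}\ge\phi_1\Lambda$ and $\bar\rho^q_{zy}\ge\phi_2\Lambda$, with $0\le\phi_i\le1$ and $\int\phi_i\,d\Lambda\ge1-\epsilon$. The inequality $st\ge s+t-1$ on $[0,1]^2$ shows that $\bar\rho^q_{xy}\ge(1-2\epsilon)\Lambda$. By (3.2),

$$g(x)/h(x)=f_x(0)\ge(1-2\epsilon)m.$$

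So $m<\infty$ and $g\ge mh$. Exchanging the two processes, we also have $g\le Ch$. Lemma 3 now gives $f_y\le C$ for all $y$. We may therefore let $y\to\infty$ in (3.2) and obtain $f_x(0)=m$. Thus $g=mh$, and $m=1$ because $g(0)=h(0)$.

Next assume Condition B. The constant $\delta$ is the only number for which $e^{-\delta k\Delta}X_{k\Delta}$ has a finite limit that is positive with positive probability. Hence $\delta$ and the functions $\chi_x(s)=\mathbb E_x[\xi^{is};\xi>0]$ are determined by $P_\Delta$. On $\{\xi>0\}$ we have $T_y<\infty$, so the strong Markov property gives

$$\chi_x(s)=\mathbb E_x[e^{-i\delta sT_y};T_y<\infty]\,\chi_y(s),\qquad x<y.$$

Since $\chi_y\ne0$ near zero, $H_q(x)$ and $\widetilde H_q(x)$ have the same continuous boundary values on a segment of the imaginary axis. By the reflection principle they agree for $\operatorname{Re}q>0$. □

**Proposition 2.** *If two risk processes satisfy $h_q=\widetilde h_q$ for all $q>0$, then $P_t=\widetilde P_t$ for all $t\ge0$.*

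**Proof.** Fix $z<y$ and $p>0$. Consider the finite signed measure $\mu=U_p(z,\cdot)-\widetilde U_p(z,\cdot)$ on $(-\infty,y)$. Since $H_q=\widetilde H_q$, the first identity in (2.3) gives $\mu(H_q)=0$ for $q\ne p$. By analyticity, this holds for all $\operatorname{Re}q>0$.

Take $b<y$ and a continuous $f\in\mathcal B$, and let $F(q)=\mu(V_qf)$. By (2.6), $F$ is entire and of exponential type. By (2.7),

$$F(q)=-\mu(U_qf),\qquad |F(q)|\le C/\operatorname{Re}q,\qquad \operatorname{Re}q>0.$$

Lemma 4 gives $\log^+|F(-\lambda)|=o(\lambda)$. The Phragmén–Lindelöf inequality (see Appendix A) shows that $F$ is also bounded on $\operatorname{Re}q\le1$. By Liouville's theorem, $F\equiv0$.

As $q\to\infty$, $qU_qf\to f$ boundedly on $(-\infty,y)$. Hence $\mu(f)=0$. Since $b$ and $f$ are arbitrary, $\mu=0$. Letting $y\to\infty$, we find that the two processes have the same resolvent. For bounded continuous $f$, the map $t\mapsto P_tf(z)$ is right-continuous, so it is determined by its Laplace transform. □

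Combining the two propositions gives the main result.

**Theorem 1.** *Let $\Delta>0$, and let $X$ and $\widetilde X$ be risk processes that both satisfy Condition A or both satisfy Condition B. If $P_\Delta=\widetilde P_\Delta$, then $X$ and $\widetilde X$ have the same law from every initial surplus. In particular, they have the same finite-time and ultimate ruin probabilities, and the same joint law of ruin time, surplus before ruin and deficit at ruin.*

**Remark 1.** For Feller processes, it is enough that $P_\Delta(x,\cdot)=\widetilde P_\Delta(x,\cdot)$ for a dense set of $x$. Conditions A and B are sufficient but are not claimed to be necessary. For instance, we do not treat linear mean reversion with constant volatility.

## 4. Convergence rates

In this section, constants depend only on $\Delta$ and the parameters of $\mathcal M$, unless stated otherwise. Put $q_0=2\vee\gamma_1\theta_0^\beta$, $a_0=\gamma_1^{-\alpha}$ and $a_1=\gamma_0^{-\alpha}$.

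**Lemma 5.** *Let $X\in\mathcal M$.*

*(1) For $q\ge q_0$ and $x<y$,*

$$a_0q^\alpha(y-x)\le\Phi_{xy}(q)\le a_1q^\alpha(y-x).\tag{4.1}$$

*(2) For $q>0$ and $y\ge x+1$, the law $\bar\rho^q_{xy}$ has a $\Lambda$-density that is uniformly within $C_qe^{-c_q(y-x)}$ of $1$. The constants can be chosen uniformly for $q\le2q_0$. In particular, Condition A holds.*

*(3) For $0\le u\le y$ and $p\ge q_0$,*

$$\mathbb E_u(\tau\wedge T_y)\le p^{-1}e^{a_1p^\alpha y}.\tag{4.2}$$

*If also $y\ge1$, then $1-\psi(u;y)\le Cu^c$.*

*(4) If $f$ is $1$-Lipschitz and bounded by $1$, then $|P_\Delta f(x)-P_\Delta f(x')|\le C|x-x'|^{1-\alpha}$.*

**Proof.** (1) By (2.8), $e^{\theta X_t-\gamma_1\theta^\beta t}$ is a supermartingale and $e^{\theta X_t-\gamma_0\theta^\beta t}$ is a submartingale. Both are bounded up to $T_y$, and optional stopping gives (4.1).

(2) Write $\ell=y-x$ and $\bar\Pi(t)=\Pi((t,\infty])$ in (2.2). By (4.1), $a=0$ and

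$$\bar\Pi(t)\le C\Phi_{xy}(1/t)\le C\ell t^{-\alpha},\qquad t\le1/q_0.$$

We also have $\Phi_{xy}(p)\le p\int_0^t\bar\Pi+\bar\Pi(t)$. With $p=\epsilon/t\ge q_0$, this gives $\bar\Pi(t)\ge(a_0\epsilon^\alpha-C\epsilon)\ell t^{-\alpha}$. Fix $\epsilon$ small. The two bounds yield constants $\kappa\in(0,1)$ and $t_0>0$ such that $\Pi((\kappa t,t])\ge c\ell t^{-\alpha}$ for $t\le t_0$.

For $s=2\pi m/\Delta$ with $m\in\mathbb Z\setminus\{0\}$, take $t=\min(1,2\pi t_0/\Delta)/|s|$. Then

$$\Big|\int e^{isr}\rho^q_{xy}(dr)\Big|=\exp\Big(-\int(1-\cos sr)e^{-qr}\,\Pi(dr)\Big)\le\exp\big(-ce^{-qt_0}\ell|m|^\alpha\big).$$

Summing the Fourier series proves (2).

(3) Apply (2.4) to $\tau\wedge T_y\wedge t$. Since $H_p\ge H_p(0)$ on $[0,y]$, we get $pH_p(0)\,\mathbb E_u(\tau\wedge T_y\wedge t)\le1$, which gives (4.2).

For small $z$, the choice $p=z^{-\beta}$ yields $\mathbb E_z(\tau\wedge T_{2z})\le e^{2a_1}z^\beta$. With $p=(\epsilon/z)^\beta\ge q_0$, it follows that

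$$1-e^{-a_0\epsilon}\le1-\mathbb E_ze^{-pT_{2z}}\le e^{2a_1}\epsilon^\beta+\psi(z;2z).$$

Since $\beta>1$, a small fixed $\epsilon$ gives $\psi(z;2z)\ge c$ for all $z\le z_0$, where $0<z_0\le1/2$. To reach $y\ge1$ from $u>0$ before ruin, the process must pass from $2^ju$ to $2^{j+1}u$ before ruin for every $j\ge0$ with $2^ju\le z_0$. The strong Markov property gives the bound $Cu^c$. The case $u=0$ follows by monotonicity.

(4) For $t\le1$, (2.8) gives $\mathbb E_z(e^{\theta_0(X_t-z)}-1)^2\le Ct$. Since $|r|\wedge2\le C|e^{\theta_0r}-1|$, we have $\|P_tf-f\|\le C\sqrt t$. Hence $\|P_{\Delta-t}f-P_\Delta f\|\le C\sqrt t$ for small $t$.

Let $x'=x+w$ with $w>0$ small. Then $\mathbb P_x(T_{x'}>w)\le C\Phi_{xx'}(1/w)\le Cw^{1-\alpha}$. The strong Markov property at $T_{x'}$ bounds the difference in (4) by $C(w^{1-\alpha}+w^{1/2})$. This suffices because $\alpha\ge1/2$. □

We call $X$ and $\widetilde X$ *$L$-close* if

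$$|P_\Delta f(x)-\widetilde P_\Delta f(x)|\le e^{-L}\qquad\text{for all }f\in\mathcal F_L\text{ and }|x|\le L.$$

**Proposition 3.** *Let $X,\widetilde X\in\mathcal M$ be $L$-close, with $L$ sufficiently large, and let $1\le y\le\sqrt L$. Then*

$$\|H_p-\widetilde H_p\|\le2\exp(-cL/|p|^2),\qquad \operatorname{Re}p=1.$$

**Proof.** Fix $q\in[q_0,2q_0]$, and write $h=h_q$ and $g=\widetilde h_q$. By (4.1), the slopes of $\log h$ and $\log g$ lie between $b_0=a_0q_0^\alpha$ and $b_1=\theta_0\vee a_1(2q_0)^\alpha$. By Lemma 3,

$$r:=e^{-q\Delta}P_\Delta g-g=e^{-q\Delta}(P_\Delta-\widetilde P_\Delta)g.$$

Put $\ell=L/(2b_1+2)$ and $y^*=\ell/(2b_1+2)$. We first show that

$$\sup_{x\le y^*}|r(x)|\le Ce^{-cL}.\tag{4.3}$$

By (2.8), $P_tg\le Cg$ for $t\le\Delta$. This proves the bound for $x<-L$, where $g(x)\le e^{-b_0L}$. For $-L\le x\le y^*$, let $\chi$ be the piecewise linear cutoff that equals $1$ on $[-\ell,\ell]$ and $0$ outside $[-\ell-1,\ell+1]$. The function $g\chi/(Ce^{b_1\ell})$ belongs to $\mathcal F_L$, so $g\chi$ contributes at most $Ce^{-L/2}$ to $|r(x)|$. The remainder satisfies

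$$g(z)(1-\chi(z))\le e^{-b_0\ell}+e^{(b_1+1)z-\ell}.$$

By (2.8), it contributes at most $C(e^{-b_0\ell}+e^{-\ell/2})$. This proves (4.3).

Let $x\le\sqrt L$, $T=T_{y^*}$ and $N=\lceil T/\Delta\rceil$. For $j<N$ we have $X_{j\Delta}<y^*$. Telescoping along the sampled chain and using (4.3), we get

$$\mathbb E_x[e^{-qN\Delta}g(X_{N\Delta})]-g(x)=\mathbb E_x\sum_{0\le j<N}e^{-qj\Delta}r(X_{j\Delta})=O(e^{-cL}).$$

By the strong Markov property, the first expectation equals $\mathbb E_x[e^{-qT}v(T)]$. Here $v$ is the bounded, positive, $\Delta$-periodic function given by $v(s)=e^{-q(\Delta-s)}P_{\Delta-s}g(y^*)$ for $0<s\le\Delta$. With $m=\int v\,d\Lambda/h(y^*)$, Lemma 5(2) now yields

$$g(x)=m\,h(x)\big(1+O(e^{-cL})\big)+O(e^{-cL}).$$

Taking $x=0$ shows that $m=1+O(e^{-cL})$. Since $h(x)\le e^{b_1\sqrt L}$, we conclude that $|g-h|\le Ce^{-cL}$ on $(-\infty,\sqrt L]$.

As $g(y),h(y)\ge1$, it follows that $\|H_q-\widetilde H_q\|\le2e^{-cL}$ on $[q_0,2q_0]$ for large $L$. For each $z$, the function $(H_p(z)-\widetilde H_p(z))/2$ is analytic and bounded by $1$ on $\operatorname{Re}p>0$. The two-constants inequality (see Appendix A) completes the proof. □

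We can now show that the ruin probability depends on $P_\Delta$ in a stable way.

**Theorem 2.** *There are $C,\gamma>0$ such that, whenever $L\ge1$ and $X,\widetilde X\in\mathcal M$ are $L$-close,*

$$|\psi(u;y)-\widetilde\psi(u;y)|\le CL^{-\gamma}\qquad\text{for }1\le y\le L^\gamma,\ 0\le u\le y.$$

**Proof.** We may assume that $L$ is large. Fix $s\in(\alpha,1)$, put $\kappa=(s-\alpha)/10$ and $\varepsilon=L^{-\kappa}$, and let $1\le y\le L^\kappa$.

Set $S(z)=1-\psi(z;y)=\mathbb P_z(T_y<\tau)$ on $[0,y]$, and $S(z)=0$ for $z<0$. Then $S$ is nondecreasing, $S(y)=1$, and $S\in\mathcal B$ with $b=-1$. Let $S_t(z)=\mathbb E_zS(X_{t\wedge T_y})$. The Markov property gives $S\le S_t$, so $S_t$ is nondecreasing in $t$. By (2.7),

$$\int_0^\infty e^{-pt}S_t\,dt=U_pS+\frac{H_p}p=\Big(V_pS(y)+\frac1p\Big)H_p-V_pS.\tag{4.4}$$

Choose a smooth probability density $k$ on $\mathbb R$, supported in $[0,\varepsilon]$, such that $K(p)=\int e^{pt}k(t)\,dt$ satisfies $|K(p)|\le Ce^{-|\varepsilon p|^s}$ on $\operatorname{Re}p=1$ (see Appendix A). Define

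$$g=\int k(t)S_t\,dt,\qquad g_1=-\int k'(t)S_t\,dt.$$

Then $S\le g\le1$ and $g_1\ge0$.

All integrals in $p$ below are taken along $\operatorname{Re}p=1$. Every derivative of $e^tk(t)$ vanishes at $0$, so $\int K(p)(p-1)^j\,dp=0$ for all $j\ge0$. By (2.6) and (4.1), the series for $V_p$ is dominated by $2e^{Cy|p|^\alpha}$. Since $s>\alpha$, it can be integrated term by term, and

$$\int K(p)V_pS\,dp=\int pK(p)V_pS\,dp=0.$$

Fourier inversion and (4.4) therefore express both functions through passage times alone:

$$g=\int m(p)H_p\,dp,\qquad g_1=\int p\,m(p)H_p\,dp,\qquad m(p)=\frac{K(p)}{2\pi i}\Big(V_pS(y)+\frac1p\Big).\tag{4.5}$$

Here $|m(p)|\le C\exp(Cy|p|^\alpha-|\varepsilon p|^s)$. Put

$$\eta=\int|p\,m(p)|\,\|H_p-\widetilde H_p\|\,|dp|.$$

For $|p|\le L^{1/4}$, Proposition 3 bounds the integrand by $C|p|\exp(CL^{\kappa+1/4}-cL^{1/2})$. For $|p|>L^{1/4}$, we have

$$y|p|^\alpha\le L^{-\kappa/2}|\varepsilon p|^s,\qquad |\varepsilon p|^s\ge|p|^{s-4\kappa}\ge|p|^{6\kappa}.$$

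The integrand there is at most $C|p|\exp(-|p|^{6\kappa}/2)$. Since $\kappa<1/20$, the two bounds give $\eta\le C\exp(-L^{3\kappa/2}/4)$.

Let $\zeta=\widetilde\tau\wedge\widetilde T_y$. By (4.2), $\mathbb E_u\zeta\le Ce^{CL^\kappa}$. Apply (2.4) to $\widetilde X$, multiply by $m(p)$ and integrate. Replacing $\widetilde H_p$ by $H_p$ and using (4.5), we obtain

$$\Big|\mathbb E_ug(\widetilde X_\zeta)-g(u)-\mathbb E_u\int_0^\zeta g_1(\widetilde X_t)\,dt\Big|\le\eta\,(2+\mathbb E_u\zeta)\le C/L.$$

Since $g_1\ge0$, and since either $\widetilde X_\zeta=y$ or $\widetilde X_\zeta\le0$,

$$S(u)\le g(u)\le\widetilde S(u)+\sup_{z\le0}g(z)+C/L.$$

Finally, put $w=\varepsilon^{\alpha/2}$. For $z\le0$ and $t\le\varepsilon$, Lemma 5(3) and (4.1) with $q=1/\varepsilon$ give

$$S_t(z)\le S(w)+\mathbb P_z(T_w\le\varepsilon)\le Cw^c+\exp(1-a_0\varepsilon^{-\alpha/2}).$$

Thus $S(u)-\widetilde S(u)\le CL^{-\gamma}$ for some $\gamma\in(0,\kappa]$. Exchanging the two processes completes the proof. □

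Let $y_n=L_n^\gamma$. We estimate the ultimate ruin probability by $\widehat\psi(u)=\widehat\psi(u;y_n)$ for $u\le y_n$, and by $\widehat\psi(u)=0$ for $u>y_n$.

**Theorem 3.** *Suppose that $X\in\mathcal M$ and that Condition S holds. Then, for $n\ge n_0$,*

$$\mathbb E\sup_{1\le y\le y_n}\ \sup_{0\le u\le y}|\widehat\psi(u;y)-\psi(u;y)|^2\le C(\log n)^{-2\gamma},\tag{4.6}$$

$$\mathbb E\sup_{u\ge0}|\widehat\psi(u)-\psi(u)|^2\le C(\log n)^{-2\gamma}+2\psi(y_n)^2.\tag{4.7}$$

*The constants $C$ and $n_0$ depend only on $\Delta$, $B$ and the parameters of $\mathcal M$. If $\psi\not\equiv1$, then $\psi(y_n)\to0$.*

**Proof.** Let $\Omega_n$ be the event that all the frequencies $N_i/n$ and $N_{ij}/n$ are within $n^{-1/3}$ of their means. Chebyshev's inequality gives

$$\mathbb P(\Omega_n^c)\le CM^2n^{-1/3}\le Cn^{-2/15}.$$

The intervals have length $w=2L_n/M$, and $\pi(J_i)\ge B^{-1}wn^{-B\kappa_0}$. On $\Omega_n$, replacing the frequencies by their means changes $\sum_jN_{ij}f(x_j)/N_i$ by at most $(M+1)n^{-1/3}/\pi(J_i)$. By Lemma 5(4), the resulting quantity is within $w+Cw^{1-\alpha}$ of $P_\Delta f(x_i)$. The choice of $\kappa_0$ therefore gives, on $\Omega_n$,

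$$D_n(X)\le C\big(n^{-2/15+B\kappa_0}+w^{1-\alpha}\big)=o(n^{-\kappa_0}).$$

Using Lemma 5(4) again, for $f\in\mathcal F_{L_n}$ and $|x|\le L_n$ we have

$$|\widehat P_\Delta f(x)-P_\Delta f(x)|\le2D_n(X)+n^{-1}+Cw^{1-\alpha}=o(e^{-L_n}).$$

So $X$ and $\widehat X$ are $L_n$-close on $\Omega_n$ for large $n$. Theorem 2 and the bound on $\mathbb P(\Omega_n^c)$ prove (4.6).

By (4.2) and the strong Markov property,

$$1-\psi(u)=(1-\psi(u;y))(1-\psi(y)),\qquad u\le y.$$

Hence $\psi$ is nonincreasing and $0\le\psi(u)-\psi(u;y)\le\psi(y)$, which gives (4.7). Since $\psi(u;y)\to\psi(u)$ as $y\to\infty$, the same identity shows that $\psi(y)\to0$ if $\psi(u)<1$ for some $u$. □

**Remark 2.** If $\psi$ decays at least polynomially, the bound (4.7) is a negative power of $\log n$. This is the type of rate that Zhang and Yang (2014) obtained for Lévy processes with a Brownian part. For one stationary path satisfying Condition S, ultimate ruin is certain and (4.6) is the relevant statement. We do not claim that $\gamma$ is optimal, and we do not address the numerical minimization of $D_n$.

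## 5. Counterexamples

The first example shows that Theorem 1 needs some condition such as A or B.

**Example 5 (Lattice claims).** Let $\Delta=1$ and $X_t=x+2t-N_t$, where $N$ is a Poisson process of rate one. Let $\varphi$ be an increasing diffeomorphism of $\mathbb R$, other than the identity, with $\varphi(0)=0$ and $\varphi(x+1)=\varphi(x)+1$. Then $\widetilde X=\varphi(X)$ is a risk process with a level-dependent premium rate. The sampled increments of $X$ are integers, so $\widetilde P_1=P_1$. However, $\widetilde\psi=\psi\circ\varphi^{-1}\ne\psi$, because $\psi$ is strictly decreasing on $[0,\infty)$.

The second example shows that a Brownian component does not prevent aliasing once upward jumps are allowed. It uses the classical device of adding a rotation of period $\Delta$ (Speakman, 1967; Phillips, 1973).

**Example 6 (Two-sided jumps).** Let $\mathcal A_0f=f''/2+f'$ and $I=[-1,3]$. Take a smooth odd function $f_1$, supported in $[-1,1]$ and positive on $(0,1)$, with $\int f_1^2=1$. Put $f_2=f_1(\cdot-2)$. Let $\chi\ge0$ be smooth, compactly supported and equal to $1$ on $I$. With $\langle f,g\rangle=\int fg$, define

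$$Rf=\langle f,f_1\rangle f_1+\langle f,f_2\rangle f_2,\qquad Jf=\langle f,f_1\rangle f_2-\langle f,f_2\rangle f_1,\qquad Gf=\chi\cdot\Big(\frac14\int_If-f\Big),$$

$$\mathcal A=\mathcal A_0+\lambda G-R\mathcal A_0-\mathcal A_0R+R\mathcal A_0R,\qquad \widetilde{\mathcal A}=\mathcal A+\frac{2\pi}\Delta J.$$

The terms involving $R$ or $J$ are integral operators that annihilate constants and have bounded kernels supported in $I\times I$. For large $\lambda$, their kernels are dominated by the jump density of $\lambda G$. Both operators then generate Feller processes, namely Brownian motions with unit drift and additional jumps at a bounded rate.

Since $GR=RG=-R$, we have $\mathcal AR=R\mathcal A=-\lambda R$. Since also $J=RJR$ and $J^2=-R$, the operator $J$ commutes with $\mathcal A$, and $e^{2\pi J}$ is the identity. Therefore $\widetilde P_\Delta=P_\Delta e^{2\pi J}=P_\Delta$.

Extend $\psi$ and $\widetilde\psi$ by $1$ on $(-\infty,0)$. They solve $\mathcal A\psi=0$ and $\widetilde{\mathcal A}\widetilde\psi=0$ on $(0,\infty)$. If they were equal, $J\psi$ would vanish on $(1,3)$, so that $\langle\psi,f_1\rangle=0$. But from any positive level the process escapes to infinity without ruin with positive probability. Hence

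$$\langle\psi,f_1\rangle=-\int_0^1(1-\psi)f_1<0.$$

The two processes thus produce identically distributed data and have different ruin probabilities.

## Appendix A. Useful inequalities

*The Phragmén–Lindelöf inequality* (Boas, 1954, Theorem 6.2.4). Let $F$ be entire and of exponential type. If $|F|\le C$ on $\operatorname{Re}q=1$ and $\log^+|F(-\lambda)|=o(\lambda)$ as $\lambda\to\infty$, then $|F|\le C$ on $\operatorname{Re}q\le1$.

*The two-constants inequality* (Ransford, 1995, Section 4.3). Let $F$ be analytic and bounded by $1$ on $\operatorname{Re}p>0$, with $|F|\le\epsilon<1$ on $[q_0,2q_0]$, where $q_0\ge2$. Then $|F(p)|\le\epsilon^{\omega(p)}$, where $\omega$ is the harmonic measure of this segment in the slit half-plane.

On $\operatorname{Re}p=1$ we have $\omega(p)\ge c|p|^{-2}$. Indeed, outside the disc of radius $(q_0+1)/2$ centred at $p_1=3q_0/2$, the maximum principle gives $\omega(p)\ge c\log|(p+p_1)/(p-p_1)|$.

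*A smoothing kernel* (compare Hörmander, 1990, Section 1.3). Let $0<s<s'<1$, and let $t_j=c\,j^{-1/s'}$ with $\sum_jt_j=1$. The infinite convolution $k_1$ of the uniform densities on the intervals $[0,t_j]$ is smooth and supported in $[0,1]$. For $0\le\operatorname{Re}z\le1$,

$$\Big|\int e^{zt}k_1(t)\,dt\Big|\le e\prod_j\min\Big(1,\frac2{t_j|z|}\Big)\le Ce^{-|z|^s}.$$

In Theorem 2 we take $k(t)=\varepsilon^{-1}k_1(t/\varepsilon)$.
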